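# THE LABEL COMPLEXITY OF SURVEY SAMPLING ON GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many vertices of a connected weighted graph must be labeled in order to estimate given linear statistics of a function with bounded Laplacian energy. The learner chooses the vertices, the labels may carry Gaussian noise, and the loss is squared Euclidean error. For every graph, collection of statistics and noise level, we determine the minimax number of labels up to absolute constant factors in that number and in the accuracy. The answer balances an eigenvalue count against a variance computed from the matrix of Tikhonov regularization. A linear, nonadaptive algorithm attains it, and the lower bound covers all adaptive, randomized and nonlinear methods. For a population mean with positive weights, the accuracy needs no rescaling and the design comes from a convex program. With the squared Laplacian in place of the Laplacian, approximating the number of labels within any constant is NP-hard.

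## 1. INTRODUCTION

Let $G$ be a connected graph on $V=\{1,\dots,n\}$, $n\ge2$, with edge weights $W_{ij}>0$ and Laplacian $L$. Each vertex carries an unknown value $f_i$, and strongly connected vertices tend to have close values. We may query a few vertices. From the answers we want to estimate $Qf$, where $Q$ is a given matrix. We ask how many queries are needed and where they should go.

Several familiar problems have this form. If $Q$ is a row of population weights, the task is to estimate a mean from a survey. A row with both signs compares two groups, and several rows give a table of group means. If $Q=\operatorname{diag}(\sqrt{\mu_i})$, the task is to label the whole graph with small excess error under a distribution $\mu$. Belkin, Matveeva and Niyogi [3] give survey sampling as the first motivation for regularization on graphs, and they seek guarantees in terms of invariants of the graph. Their theorem controls the gap between training and test error through the Fiedler number. It does not say how many labels a given graph requires.

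We answer this question for smoothness measured by $L$, when the learner may choose the vertices. The relevant invariant is obtained by placing masses on the vertices. Larger masses reduce a variance term but create more eigenvectors that have to be learned. The best trade-off gives the label complexity.

The main difficulty is the lower bound. The classical method uses smooth functions with disjoint supports, and a general graph has too few of them. On the $D$-dimensional cube, for example, the first $D$ nonzero eigenvalues equal 2. Yet by the logarithmic Sobolev inequality, a function supported on a fraction $1/k$ of the vertices has Rayleigh quotient at least of order $\log k$. We instead choose the masses by a fixed point argument and apply a rank inequality to tensor products of their spectral embedding.

There is much related work. Bakhvalov [2] found the optimal rates of randomized integration for classical smoothness classes. In kernel spaces, Hinrichs [12] proved an upper bound for nonnegative kernels, and Novak and Woźniakowski [18] proved lower bounds for decomposable kernels. Noiseless recovery of the whole function in $L^2$ is well understood [5, 7, 14], and we use it as a subroutine. On graphs, [6, 17] give upper bounds for quadrature, [4] compares sampling strategies for signal recovery, and [10] treats optimal recovery from a fixed labeled set. To our knowledge, matching bounds on arbitrary graphs were not known even for the mean.

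Several ingredients are borrowed. Correcting a fit by sampled residuals is the difference estimator of survey theory [19]. Our noise term is of the type found by Elfving [8], and Gaussian priors are a standard tool for randomized lower bounds [11]. The rank inequality (9) is modeled on Vybíral's variant of the Schur product theorem [20], which was applied to deterministic quadrature in [13]. The masses resemble Lewis's change of density [16], and radial projection of a spectral embedding appears in [15].

## 2. SURVEYS ON GRAPHS

### 2.1. Smoothness and the Cost of a Design

For a map $h$ from $V$ to a Euclidean space put

$$\mathcal S(h)=\sum_{i\sim j}W_{ij}|h_i-h_j|^2,$$

counting each edge once. For real $f$ this is $f^TLf$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $C$ for absolute constants, and $\asymp$ for equality up to absolute constant factors.

Fix an $r\times n$ matrix $Q$ and a noise level $\sigma\ge0$. A query at $i$ returns $f_i$ plus independent $N(0,\sigma^2)$ noise, and a vertex may be queried repeatedly. A *survey* chooses its queries, possibly at random and depending on earlier answers, and outputs an arbitrary estimate $\widehat Q\in\mathbb R^r$. The *label complexity* $N(\varepsilon)$ is the least $k\ge1$ for which some survey with at most $k$ queries satisfies

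$$\sup_{\mathcal S(f)\le1}\mathbb E|\widehat Q-Qf|^2\le\varepsilon^2 .$$

A *mass matrix* is $M=\operatorname{diag}(m_1,\dots,m_n)$ with all $m_i>0$. Consider

$$L\phi_j=\lambda_j(M)\,M\phi_j,\qquad 0=\lambda_0(M)<\lambda_1(M)\le\dots\le\lambda_{n-1}(M),$$

with the $\phi_j$ orthonormal for the inner product given by $M$. Let $d(M)\ge1$ be the number of these eigenvalues that are at most 1.

For an $r\times n$ matrix $B$ with columns $b_i$, put

$$v(M,B)=\operatorname{tr}B(L+M)^{-1}B^T,\qquad \|B\|_1=\sum_i|b_i|.$$

Up to scaling, $L+M$ is the matrix inverted by Tikhonov regularization in [3], with masses in the role of label multiplicities. Our invariant is

$$K(\varepsilon)=\inf_{M,B}\left\{d(M)+\frac{v(M,B)+\sigma^2\|B\|_1^2}{\varepsilon^2}\right\},\tag{1}$$

where $B$ ranges over the matrices with $|(Q-B)f|^2\le\varepsilon^2\mathcal S(f)$ for all $f$. The expression in braces is the *cost* of $(M,B)$.

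### 2.2. Algorithms

We use the main theorem of Dolbeault and Cohen [7], applied to counting measure on a finite set.

*There is an absolute constant $\kappa$ with the following property. For every $d$-dimensional subspace $Y\subset\mathbb R^a$ there is a random weighted least squares map $y\mapsto\hat y\in Y$, chosen independently of $y$, that reads at most $\kappa d$ coordinates and satisfies*

$$\mathbb E|y-\hat y|^2\le\kappa\operatorname{dist}(y,Y)^2\quad\text{for all }y.\tag{2}$$

**Algorithm 1: Corrected eigenvector fit (parameters $M,B,\varepsilon$).** If $B=0$, output 0. Otherwise set

$$\nu_i=\frac{|b_i|}{2\|B\|_1}+\frac1{2n},\qquad R=\operatorname{diag}(\sigma^2/\nu_i),\qquad H=\big((L+M)^{-1}+R\big)^{-1}.$$

We check in Section 4.1 that $H=\sum_\alpha c_\alpha c_\alpha^T$ for finitely many vectors $c_\alpha$, each with at most two nonzero entries. To *probe* $\alpha$ is to query those vertices and form the unbiased estimate of $c_\alpha^Tf$. Let $J$ be the matrix with rows $c_\alpha^T$.

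1. Let $\mathcal U=\operatorname{span}\{\phi_j:\lambda_j(M)\le1\}$. Apply (2) with $Y=J\mathcal U$, probing each required coordinate once. Write the result as $J\hat f$ with $\hat f\in\mathcal U$.
2. Put $\theta_\alpha=BH^{-1}c_\alpha$, $\Theta=\sum_\alpha|\theta_\alpha|^2$ and $\pi_\alpha=|\theta_\alpha|^2/\Theta$. Draw $s=\lceil(6\kappa+3)\Theta/\varepsilon^2\rceil$ independent indices $\alpha_l$ from $\pi$. Probe each afresh, obtaining $y'_l$, and output

$$\widehat Q=B\hat f+\frac1s\sum_{l=1}^s\frac{\theta_{\alpha_l}}{\pi_{\alpha_l}}\big(y'_l-c_{\alpha_l}^T\hat f\big).$$

All queries can be chosen before any answer is seen, and the output is linear in the answers.

**Algorithm 2: Masses for a population mean (parameter $\varepsilon$).** Let $Q=q^T$, where $q$ is a probability vector with positive entries. Define

$$\psi(\lambda)=\min\{1,(2-\lambda)_+\},\qquad \Psi(\lambda)=\int_\lambda^\infty\psi(\tau)\,\frac{d\tau}{\tau}.$$

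Choose $M$ to minimize

$$F=\sum_i\frac{q_i^2}{\varepsilon^2m_i}+\log\sum_im_i+\sum_{j\ge1}\Psi(\lambda_j(M)),\tag{3}$$

and run Algorithm 1 with $B=Q$.

## 3. THEORETICAL ANALYSIS

This section states the results. They are proved in Section 4.

**Theorem 1 (Label Complexity of a Graph).** *For every connected weighted graph, every matrix $Q$, every $\sigma\ge0$ and every $\varepsilon>0$,*

$$\frac1{60}K(13\varepsilon)\le N(\varepsilon)\le C\,K(\varepsilon/2).$$

*The upper bound is attained by Algorithm 1 with suitable parameters.*

The constants do not depend on the number of vertices, the weights, the spectral gap, the number of statistics or the noise. In particular, adaptive queries and nonlinear estimation together gain at most constant factors in labels and accuracy.

For one statistic the rescaling of $\varepsilon$ can often be removed. For $Q=q^T$ put

$$K_0(\varepsilon)=\inf_M\left\{d(M)+\frac{q^T(L+M)^{-1}q}{\varepsilon^2}\right\}.$$

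**Corollary 2.** *If $\sigma=0$, then $N(\varepsilon)\asymp K_0(\varepsilon)$ for every $q\in\mathbb R^n$. If $q$ is a probability vector, then $N(\varepsilon)\asymp K_0(\varepsilon)+\sigma^2/\varepsilon^2$ for every $\sigma$. In both cases this order is attained by an estimator that is unbiased for every $f$.*

It remains to find good masses. For a population mean this is a convex problem.

**Proposition 3.** *Let $q$ be a probability vector with positive entries. The function (3) is convex in $(\log m_1,\dots,\log m_n)$ and attains its minimum. At any minimizer,*

$$N(\varepsilon)\asymp\frac1{\varepsilon^2}\Big(\sigma^2+\sum_i\frac{q_i^2}{m_i}\Big).$$

*Algorithm 2 achieves accuracy $\varepsilon$ with at most $CN(\varepsilon)$ queries.*

With symmetry, the answer can be read from the spectrum.

**Corollary 4.** *Let the weighted graph $G$ be vertex transitive and let $q$ be uniform. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $L$, with $\lambda_k=\infty$ for $k\ge n$. Then*

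$$N(\varepsilon)\asymp\min\{k\ge1:\ nk\lambda_k\ge\varepsilon^{-2}\}+\sigma^2/\varepsilon^2 .$$

Thus $k$ labels are governed by the $k$-th eigenvalue, and the Fiedler number is the case $k=1$. On a long cycle without noise this gives Bakhvalov's rate $k^{-3/2}$.

We turn to other smoothness functionals. For $2<p<\infty$ let

$$\mathcal S_p(f)=\Big(\sum_{i\sim j}W_{ij}|f_i-f_j|^p\Big)^{2/p},$$

and let $N_p$ be the label complexity under the constraint $\mathcal S_p(f)\le1$. Let $\mathcal L_p$ be the set of Laplacians with weights $W_{ij}\omega_{ij}$, where $\omega_{ij}>0$ and $\sum_{i\sim j} W_{ij}\omega_{ij}^{p/(p-2)}\le1$. Let $K_p$ be the infimum of (1) over these Laplacians.

**Proposition 5.** *For $2<p<\infty$ and all $Q,\sigma,\varepsilon$,*

$$\frac1{60}K_p(19\sqrt p\,\varepsilon)\le N_p(\varepsilon)\le C\,K_p(\varepsilon/2).$$

The matrix $L^2$, also proposed in [3], poses a computational obstacle.

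**Proposition 6.** *Under the constraint $f^TL^2f\le1$, it is NP-hard to approximate the label complexity within any constant factor. This holds for unweighted graphs, $\sigma=0$, and $Qf$ the mean over a given set of vertices.*

## 4. PROOFS

### 4.1. The Upper Bound

**Lemma 7.** *Algorithm 1 makes at most $C$ times the cost of $(M,B)$ in queries. Its output has mean $Bf$ for every $f$, and $\mathbb E|\widehat Q-Bf|^2\le\varepsilon^2$ when $\mathcal S(f)\le1$.*

*Proof.* Assume $B\ne0$. If $\sigma=0$, then $H=L+M$. If $\sigma>0$, put $P=(L+M+R^{-1})^{-1}$. This is the inverse of a strictly diagonally dominant matrix with nonpositive off-diagonal entries, so $P$ is entrywise nonnegative. We have

$$H=R^{-1}-R^{-1}PR^{-1},\qquad H\mathbf 1=R^{-1}PM\mathbf 1 .$$

In both cases $H$ has nonpositive off-diagonal entries and nonnegative row sums. We may therefore take for the $c_\alpha$ the vectors $\sqrt{-H_{ij}}(e_i-e_j)$, $i<j$, and $\sqrt{(H\mathbf 1)_i}\,e_i$.

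Always $H\preceq L+M$, and $H\preceq R^{-1}$ when $\sigma>0$. Hence the noise variances of all the probes sum to $\sigma^2\operatorname{tr}H\le1$. Also

$$\Theta=\operatorname{tr}BH^{-1}B^T\le v(M,B)+2\sigma^2\|B\|_1^2 .$$

The algorithm makes at most $2\kappa d(M)+2s$ queries, which gives the first claim.

Write $f=\sum_j\beta_j\phi_j$ and let $f_{\mathcal U}$ be its part in $\mathcal U$. Then

$$|J(f-f_{\mathcal U})|^2\le\sum_{\lambda_j(M)>1}(1+\lambda_j(M))\beta_j^2\le2\mathcal S(f).$$

Let $y$ be the vector that would result from probing every $\alpha$ once, and suppose $\mathcal S(f)\le1$. The noise is centered, so $\mathbb E\operatorname{dist}(y,J\mathcal U)^2\le3$. Applying (2) conditionally on $y$,

$$\mathbb E|J(f-\hat f)|^2\le2\,\mathbb E|Jf-y|^2+2\,\mathbb E|y-J\hat f|^2\le2+6\kappa .$$

Since $\sum_\alpha\theta_\alpha c_\alpha^T=B$, the output has conditional mean $Bf$ given $\hat f$, whatever $f$ is. Its conditional variance is at most $(\Theta/s)(|J(f-\hat f)|^2+1)$. Taking expectations completes the proof. ∎

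Apply the lemma with accuracy $\varepsilon/2$ and a nearly optimal pair in (1). The squared bias and the variance are each at most $\varepsilon^2/4$. This proves the upper bound in Theorem 1.

### 4.2. From Arbitrary Surveys to Linear Ones

Call a matrix *$k$-sparse* if it has at most $k$ nonzero columns. For an $r\times n$ matrix $A$ and a covariance matrix $\Sigma$ put

$$\mathcal R(A,\Sigma)=\operatorname{tr}(A-Q)\Sigma(A-Q)^T+\frac{\sigma^2}{k}\|A\|_1^2 .$$

**Lemma 8.** *Let $\mathcal T\ge0$ be a continuous functional, homogeneous of degree two. Suppose that a survey with $k\ge1$ queries has mean squared error at most $\varepsilon^2$ whenever $\mathcal T(f)\le1$. Call $\Sigma$ admissible if $\mathbb E\,\mathcal T(\gamma)\le1$ for $\gamma\sim N(0,\Sigma)$.*

*(a) For each admissible $\Sigma$, some $k$-sparse $A$ has $\mathcal R(A,\Sigma)\le160\varepsilon^2$.*

*(b) Suppose also that $\mathcal T$ is unchanged by adding constants to $f$. Let $\mathcal C$ be a compact convex set of admissible matrices. Then there is a random $k$-sparse $A$, with finitely many values and with $A\mathbf 1=Q\mathbf 1$, such that $\mathbb E\,\mathcal R(A,\Sigma)\le169\varepsilon^2$ for all $\Sigma\in\mathcal C$.*

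*Proof.* (a) Let $\rho$ be the infimum of $\mathcal R(A,\Sigma)$ over $k$-sparse $A$. Run the survey on $f=\gamma/2$. Two applications of Markov's inequality give

$$\mathbb P\big(|\widehat Q-Qf|^2\le4\varepsilon^2\big)\ge\tfrac12 .\tag{4}$$

Condition on the internal randomness of the survey and on its answers. Each queried vertex is determined by the earlier answers. By induction, the conditional law of $f$ is the Gaussian law that we would obtain had the vertices $i_1,\dots,i_k$ been fixed in advance.

Let $\Sigma'$ be the conditional covariance of $Qf$. For a fixed Gaussian design the best estimator is linear. Hence, for some vectors $w_1,\dots,w_k$ and $A=\sum_lw_le_{i_l}^T$,

$$\operatorname{tr}\Sigma'=\tfrac14\operatorname{tr}(A-Q)\Sigma(A-Q)^T+\sigma^2\sum_l|w_l|^2\ge\rho/4 .$$

Here we used $\|A\|_1^2\le k\sum_l|w_l|^2$.

A Gaussian vector $Z$ with covariance $\Sigma'$ and any mean satisfies

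$$\mathbb Ee^{-\tau|Z|^2}\le\det(I+2\tau\Sigma')^{-1/2}\le(1+2\tau\operatorname{tr}\Sigma')^{-1/2}\qquad(\tau>0).$$

With $\tau=1/(8\varepsilon^2)$, this bounds the probability in (4) by $\sqrt e\,(1+\rho/(16\varepsilon^2))^{-1/2}$. Therefore $\rho\le16(4e-1)\varepsilon^2<160\varepsilon^2$.

(b) Fix $\Sigma\in\mathcal C$ and apply (a) to the admissible matrix $\Sigma+T\mathbf 1\mathbf 1^T$. The resulting $A$ has $\mathcal R(A,\Sigma)\le160\varepsilon^2$ and $|(A-Q)\mathbf 1|^2\le160\varepsilon^2/T$. Subtract $(A-Q)\mathbf 1$ from one column, chosen so that the matrix stays $k$-sparse, and let $T\to\infty$. It follows that the infimum of $\mathcal R(A,\Sigma)$ over $k$-sparse $A$ with $A\mathbf 1=Q\mathbf 1$ is at most $160\varepsilon^2$.

Now $\mathbb E\,\mathcal R(A,\Sigma)$ is affine in the finitely supported law of $A$, and affine and continuous on the compact convex set $\mathcal C$. The minimax theorem [9] gives the claim. ∎

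### 4.3. Balanced Masses

Fix $B$. We attach two maps on $V$ to each mass matrix $M$.

The first is the spectral embedding

$$x_i=\Big(\sqrt{\psi(\lambda_j(M))}\,\phi_j(i)\Big)_{j=0}^{n-1}.$$

It never vanishes, because $\phi_0$ is constant. Put $z_i=x_i/|x_i|$, $\ell_i=m_i|x_i|^2$ and $t=\sum_i\ell_i=\sum_j\psi(\lambda_j(M))$. Orthonormality gives

$$\sum_i\ell_iz_iz_i^T\preceq I,\qquad \mathcal S(x)=\sum_j\lambda_j(M)\psi(\lambda_j(M))\le2t,\qquad d(M)\le t.\tag{5}$$

The number $\ell_i$ is the $i$-th diagonal entry of $\psi(M^{-1/2}LM^{-1/2})$, so it is continuous in $M$.

The second map sends $i$ to $u_i\in\mathbb R^r$, the $i$-th row of $(L+M)^{-1}B^T$. Thus

$$b_i=m_iu_i+\sum_{j:\,j\sim i}W_{ij}(u_i-u_j).\tag{6}$$

We divide the energy of $u$ among the vertices by setting

$$\chi_i=m_i|u_i|^2+\sum_{j:\,j\sim i}W_{ij}|u_i-u_j|^2\alpha_{ij},\qquad \alpha_{ij}=\frac{|u_i|}{|u_i|+|u_j|},$$

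with $\alpha_{ij}=1/2$ if both vectors vanish. The $\chi_i$ are continuous in $M$. By (6),

$$\sum_i\chi_i=\sum_im_i|u_i|^2+\mathcal S(u)=\sum_i\langle b_i,u_i\rangle=v(M,B).\tag{7}$$

Call $M$ *balanced* for $B$ if $\chi_i\le\ell_i\le\chi_i+3/n$ for every $i$.

**Lemma 9.** *Every $B$ has a balanced mass matrix.*

*Proof.* We work in a box $m\in[m_-,m_+]^n$. Since $\psi(\lambda)\le2/(1+\lambda)$, at a vertex with $m_i=m_-$ we have

$$\ell_i\le2m_-[(L+M)^{-1}]_{ii}\le2m_-[(L+m_-I)^{-1}]_{ii}.$$

As $G$ is connected, the right side tends to $2/n$ when $m_-\to0$. Fix $m_-$ so that it is at most $3/n$ for all $i$.

Throughout the box $|u_j|\le u_*:=\|B\|_F/m_-$. At a vertex with $m_i=m_+$, equation (6) gives $m_+|u_i|\le|b_i|+2u_*L_{ii}$. Hence

$$\chi_i\le m_+|u_i|^2+2u_*L_{ii}|u_i|=O(1/m_+),$$

uniformly in the other masses. On the other hand, $\psi(\lambda)\ge1-\lambda$ gives $\ell_i\ge1-L_{ii}/m_+$. Fix $m_+>m_-$ so large that $\chi_i<\ell_i$ whenever $m_i=m_+$.

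By Brouwer's theorem, the map sending $m$ to the projection of $m+\chi-\ell$ onto the box has a fixed point. There no $m_i$ equals $m_+$. If $m_-<m_i<m_+$, then $\chi_i=\ell_i$. If $m_i=m_-$, then $\chi_i\le\ell_i\le3/n$. ∎

The next lemma is the central step. It shows that every balanced matrix is nearly as good as any sparse unbiased estimator.

**Lemma 10.** *Let $k\ge1$, and let $A$ be a random $k$-sparse matrix with mean $B$ such that*

$$\mathbb E|(A-B)f|^2\le\mathcal S(f)\quad\text{for all }f.\tag{8}$$

*If $M$ is balanced for $B$, then $d(M)+v(M,B)\le59k$.*

*Proof.* Write $v=v(M,B)$ and $h_i=u_i\otimes z_i\otimes z_i$.

*Step 1: a rank inequality.* Let $a_i$ be the columns of $A$. The square matrix

$$\sum_i(a_i\otimes z_i)(u_i\otimes z_i)^T$$

has rank at most $k$, trace $\sum_i\langle a_i,u_i\rangle$ and Frobenius norm $|\sum_ia_i\otimes h_i|$. Its squared trace is thus at most $k$ times its squared Frobenius norm. Take expectations, use Jensen's inequality on the left, and apply (8) to each coordinate of $h$. This gives

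$$\Big(\sum_i\langle b_i,u_i\rangle\Big)^2\le k\Big(\Big|\sum_ib_i\otimes h_i\Big|^2+\mathcal S(h)\Big).\tag{9}$$

This step holds for arbitrary vectors $u_i$ and unit vectors $z_i$.

*Step 2: $h$ is smooth.* Since $m_i|u_i|^2\le\chi_i\le\ell_i$, we have $|u_i|\le|x_i|$. For an edge $ij$ write $g=u_i-u_j$ and $\delta=z_i-z_j$. The identity $|x_i-x_j|^2=(|x_i|-|x_j|)^2+|x_i||x_j||\delta|^2$ yields

$$|u_i||u_j||\delta|^2\le|x_i-x_j|^2.\tag{10}$$

Therefore

$$|h_i-h_j|^2=|g|^2+\langle u_i,u_j\rangle(1+\langle z_i,z_j\rangle)|\delta|^2\le|g|^2+2|x_i-x_j|^2 .$$

Summing over the edges,

$$\mathcal S(h)\le\mathcal S(u)+2\mathcal S(x).\tag{11}$$

This step uses only $|u_i|\le|x_i|$.

*Step 3: $B$ is small on $h$.* If $\beta_l>0$ and $\sum_l\beta_l\zeta_l\zeta_l^T\preceq I$, then for any tensors $Y_l$,

$$\Big|\sum_l\zeta_l\otimes Y_l\Big|^2\le\sum_l\frac{|Y_l|^2}{\beta_l}.\tag{12}$$

Indeed, the matrix with columns $\sqrt{\beta_l}\,\zeta_l$ has operator norm at most 1. By (5) and balance, (12) applies whenever each $\zeta_l$ is some $z_i$ and the weights assigned to vertex $i$ total at most $\chi_i$.

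Orient each edge $ij$ so that $|u_i|\ge|u_j|$. By (6) and summation by parts, $\sum_ib_i\otimes h_i=T_1+T_2$, where

$$T_1=\sum_im_i\,u_i\otimes u_i\otimes z_i\otimes z_i+\sum_{i\sim j}W_{ij}\,g\otimes\big(u_i\otimes z_i\otimes z_i-u_j\otimes z_i\otimes z_j\big),$$

$$T_2=\sum_{i\sim j}W_{ij}\,g\otimes u_j\otimes\delta\otimes z_j .$$

In both applications of (12) below, a term with weight zero vanishes and is omitted.

Every term of $T_1$ has $z_i$ as its third factor. Apply (12) in that factor, with weights $m_i|u_i|^2$ and $W_{ij}|g|^2\alpha_{ij}$. We have $\alpha_{ij}\ge1/2$, and by (10)

$$|u_i\otimes z_i-u_j\otimes z_j|^2=|g|^2+\langle u_i,u_j\rangle|\delta|^2\le|g|^2+|x_i-x_j|^2 .$$

Hence

$$|T_1|^2\le\sum_im_i|u_i|^2+2\mathcal S(u)+2\mathcal S(x)\le2v+2\mathcal S(x).$$

For $T_2$ apply (12) in the last factor, with weights $W_{ij}|g|^2\alpha_{ji}$. By the orientation and (10),

$$|T_2|^2\le\sum_{i\sim j}W_{ij}|u_j|(|u_i|+|u_j|)|\delta|^2\le2\mathcal S(x).$$

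Thus $|\sum_ib_i\otimes h_i|^2\le4v+8\mathcal S(x)$.

*Step 4: conclusion.* By (7), the left side of (9) is $v^2$, and $\mathcal S(u)\le v$. Balance gives $t\le v+3$. Combining the three steps with (5),

$$v^2\le k\big(5v+10\,\mathcal S(x)\big)\le k(5v+20t)\le k(25v+60).$$

So $v\le25k+3$ and $d(M)\le t\le25k+6$. The sum is at most $59k$. ∎

*Proof of the lower bound in Theorem 1.* Let $k=N(\varepsilon)$ and $\eta=13\varepsilon$. Apply Lemma 8(b) with $\mathcal T=\mathcal S$ and

$$\mathcal C=\{\Sigma\succeq0:\ \Sigma\mathbf 1=0,\ \operatorname{tr}\Sigma L\le1\},$$

which is compact because $G$ is connected. Testing with matrices of rank at most one and using $A\mathbf 1=Q\mathbf 1$, we get

$$\mathbb E|(A-Q)f|^2\le\eta^2\mathcal S(f)\ \text{ for all }f,\qquad \sigma^2\,\mathbb E\|A\|_1^2\le k\eta^2.\tag{13}$$

Put $B=\mathbb EA$. The first left side equals $|(Q-B)f|^2+\mathbb E|(A-B)f|^2$. So $B$ is allowed in the definition of $K(\eta)$, and $A/\eta$ satisfies (8) with mean $B/\eta$. Lemmas 9 and 10 give an $M$ with $d(M)+v(M,B)/\eta^2\le59k$. Jensen's inequality gives $\sigma^2\|B\|_1^2/\eta^2\le k$. Therefore $K(\eta)\le60k$. ∎

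### 4.4. One Statistic

*Proof of Corollary 2.* The upper bounds and unbiasedness follow from Lemma 7 with $B=Q$.

Let $B=b^T$ be allowed at accuracy $\eta=13\varepsilon$. Then $(q-b)(q-b)^T\preceq\eta^2(L+M)$, so $v(M,Q-B)\le\eta^2$. Consequently

$$v(M,Q)\le2v(M,B)+2\eta^2 .$$

Since $d(M)\ge1$, this gives $K_0(\varepsilon)\le CK(13\varepsilon)$. Also $b^T\mathbf 1=q^T\mathbf 1$, so $\|B\|_1\ge1$ when $q$ is a probability vector. In that case $\sigma^2/\varepsilon^2\le CK(13\varepsilon)$ as well. Now apply Theorem 1. ∎

*Proof of Proposition 3.* Write $m_i=e^{y_i}$ and $b=q/\varepsilon$. Since $\Psi(\lambda)=\int_1^2\log^+(\tau/\lambda)\,d\tau$, the last two terms of (3) add up to

$$\int_1^2\max_{0\le a<n}\log(\tau^aP_a)\,d\tau,\qquad P_a=\frac{\sum_im_i}{\lambda_1(M)\cdots\lambda_a(M)}.$$

It suffices to show that each $P_a$ is log-convex in $y$.

Let $X=(L+\xi I)^{-1/2}$ with $\xi>0$. As $\xi\to0$, the smallest eigenvalue of $L+\xi I$ relative to $M$ is $n\xi/\sum_i m_i+o(\xi)$, and the others converge to the $\lambda_j(M)$. So $P_a$ is the limit of $n\xi$ times the product of the $a+1$ largest eigenvalues of $XMX$. That product is the norm of the exterior power $\wedge^{a+1}(XMX)$, namely

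$$\max_{|w|=1}\sum_{|I|=a+1}\big((\wedge^{a+1}X)w\big)_I^2\exp\Big(\sum_{i\in I}y_i\Big).$$

This is log-convex, so $F$ is convex. The minimum is attained because $F\ge\sum_ib_i^2e^{-y_i}+\max_iy_i$, which tends to infinity with $|y|$.

We have $-\lambda\Psi'(\lambda)=\psi(\lambda)$. Differentiating the trace function of $M^{-1/2}LM^{-1/2}$, whose zero eigenvalue is isolated, gives

$$\frac{\partial F}{\partial y_i}=-\frac{b_i^2}{m_i}+\frac{m_i}{\sum_lm_l}+m_i\sum_{j\ge1}\psi(\lambda_j(M))\phi_j(i)^2=\ell_i-\frac{b_i^2}{m_i}.$$

At a minimizer, therefore, $|x_i|=b_i/m_i$ and $t=\sum_ib_i^2/m_i$. Both $d(M)$ and $b^T(L+M)^{-1}b$ are at most $t$. So $K_0(\varepsilon)\le2t$, and by Lemma 7 Algorithm 2 achieves accuracy $\varepsilon$ with at most $C(t+\sigma^2/\varepsilon^2)$ queries.

Conversely, Lemma 7 with $\sigma=0$ supplies a random $k$-sparse row with mean $b^T$ and $k\le CK_0(\varepsilon)$. By homogeneity it satisfies (8). Apply (9) with the scalars $u_i=|x_i|$. Then $\sum_ib_iu_i=t$, and by (5)

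$$\Big|\sum_ib_ih_i\Big|^2=\Big\|\sum_i\ell_iz_iz_i^T\Big\|_F^2\le t .$$

By (11), $\mathcal S(h)\le3\mathcal S(x)\le6t$. Hence $t\le7k$, so $t\asymp K_0(\varepsilon)$. Corollary 2 finishes the proof. ∎

*Proof of Corollary 4.* Let $k_*$ be the minimum in the statement. The choice $M=I/(2nk_*\varepsilon^2)$ has $d(M)\le k_*$ and gives $K_0(\varepsilon)\le3k_*$.

By convexity and symmetry, (3) has a minimizer $M=mI$. For it, $t=1/(nm\varepsilon^2)\ge d(M)\ge1$. With $k=\lceil t\rceil$ we have $\lambda_k>m$, so $nk\lambda_k\ge\varepsilon^{-2}$. Thus $k_*\le2t\le CK_0(\varepsilon)$. Apply Corollary 2. ∎

### 4.5. Other Smoothness Functionals

*Proof of Proposition 5.* By Hölder's inequality, $f^TL'f\le\mathcal S_p(f)$ for every $L'\in\mathcal L_p$. The upper bound follows from Theorem 1.

For the lower bound let $k=N_p(\varepsilon)$. For $\Sigma\succeq0$ put

$$[\Sigma]=\Big(\sum_{i\sim j}W_{ij}(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})^{p/2}\Big)^{2/p}=\max_{L'\in\overline{\mathcal L_p}}\operatorname{tr}\Sigma L' .$$

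A standard normal variable has $L^p$ norm at most $\sqrt p$, so $\mathbb E\,\mathcal S_p(\gamma)\le p[\Sigma]$ for $\gamma\sim N(0,\Sigma)$.

Apply Lemma 8(b) to the set $\{\Sigma\succeq0:\Sigma\mathbf 1=0,\ [\Sigma]\le1/p\}$. The matrix $\Gamma=\mathbb E(A-Q)^T(A-Q)$ annihilates $\mathbf 1$, so $\operatorname{tr}\Sigma\Gamma\le169p\varepsilon^2[\Sigma]$ for all $\Sigma\succeq0$. The minimax theorem, applied to $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$ and $\overline{\mathcal L_p}$, gives $L'\in\overline{\mathcal L_p}$ with $\Gamma\preceq169p\varepsilon^2L'$.

Averaging $L'$ with any member of $\mathcal L_p$ gives $L''\in\mathcal L_p$ with $\Gamma\preceq338p\varepsilon^2L''$. So (13) holds for $L''$ with $\eta=19\sqrt p\,\varepsilon$, and we conclude as before. ∎

*Proof of Proposition 6.* We use the following result of Bellare, Goldwasser, Lund and Russell, in the form stated in [1]. For every $c>1$ it is NP-hard to distinguish set systems with an exact cover by $k$ sets from those in which every cover needs at least $ck$ sets.

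Take such a system, with $a$ elements and nonempty sets $S_1,\dots,S_s$ that cover them. Build a graph with $T$ copies of each element. For each set add a hub, joined to all copies of its elements. Add one more vertex, joined to one copy of each element, so that the graph is connected. Let $Qf$ be the mean over the $aT$ copies, and put $\varepsilon^2=k/(aT)^2$.

If $I$ indexes an exact cover by $k$ sets, then, indexing hubs by their sets,

$$\frac1a\sum_{j\in I}|S_j|f_j-Qf=\frac1{aT}\sum_{j\in I}(Lf)_j .$$

When $|Lf|\le1$ the right side is at most $\varepsilon$ in absolute value. So $k$ queries suffice.

Suppose instead that every cover needs at least $ck$ sets. Define a Gaussian function $\gamma$ as follows. All copies of an element share one standard normal value, independently across elements. Each hub has the average value of its neighbors, and the extra vertex has value 0. Then $L\gamma$ vanishes at the hubs, and

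$$\mathbb E|L\gamma|^2\le4aT(s+1)^2+a\le\Lambda:=5aT(s+1)^2 .$$

Any set of fewer than $ck$ vertices avoids all copies of some element and all hubs adjacent to them, since otherwise it would yield a cover that is too small. For every row $A$ supported on such a set, $(A-Q)\gamma$ therefore has variance at least $a^{-2}$.

If fewer than $ck$ queries sufficed, Lemma 8(a) applied to $\gamma/\sqrt\Lambda$ would give $1/(a^2\Lambda)\le160\varepsilon^2$, that is, $T\le800ka(s+1)^2$. Taking $T=800ka(s+1)^2+1$ completes the reduction. ∎

## 5. CONCLUSIONS

When smoothness is measured by the Laplacian and the learner chooses the vertices, the invariant (1) determines the label complexity of every linear estimation problem with squared Euclidean loss, up to constant factors in labels and accuracy. A nearly optimal survey fits eigenvectors for suitably chosen masses and corrects the fit by sampling vertices and pairs of vertices.

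Two questions remain open. For general $Q$ our masses come from a fixed point theorem, and we do not know how to find them in polynomial time. We also have no matching characterization when the labeled vertices are drawn independently from a prescribed distribution, as in [3], although our lower bound applies there.

## 6. REFERENCES

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk, *The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations*, J. Comput. System Sci. 54, 1997.

[2] N. S. Bakhvalov, *On the Approximate Calculation of Multiple Integrals*, 1959; English translation in J. Complexity 31, 2015.

[3] M. Belkin, I. Matveeva, P. Niyogi, *Tikhonov Regularization and Semi-supervised Learning on Large Graphs*, ICASSP, 2004.

[4] S. Chen, R. Varma, A. Singh, J. Kovačević, *Signal Recovery on Graphs: Fundamental Limits of Sampling Strategies*, arXiv:1512.05405.

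[5] X. Chen, E. Price, *Active Regression via Linear-Sample Sparsification*, COLT, 2019.

[6] A. Cloninger, H. N. Mhaskar, *A Low Discrepancy Sequence on Graphs*, arXiv:2010.04227.

[7] M. Dolbeault, A. Cohen, *Optimal Pointwise Sampling for $L^2$ Approximation*, J. Complexity 68, 2022.

[8] G. Elfving, *Optimum Allocation in Linear Regression Theory*, Ann. Math. Statist. 23, 1952.

[9] K. Fan, *Minimax Theorems*, Proc. Natl. Acad. Sci. USA 39, 1953.

[10] S. Foucart, C. Liao, N. Veldt, *On the Optimal Recovery of Graph Signals*, arXiv:2304.00474.

[11] S. Heinrich, *Lower Bounds for the Complexity of Monte Carlo Function Approximation*, J. Complexity 8, 1992.

[12] A. Hinrichs, *Optimal Importance Sampling for the Approximation of Integrals*, J. Complexity 26, 2010.

[13] A. Hinrichs, D. Krieg, E. Novak, J. Vybíral, *Lower Bounds for Integration and Recovery in $L_2$*, J. Complexity 72, 2022.

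[14] D. Krieg, *Optimal Monte Carlo Methods for $L^2$-Approximation*, Constr. Approx. 49, 2019.

[15] J. R. Lee, S. Oveis Gharan, L. Trevisan, *Multiway Spectral Partitioning and Higher-Order Cheeger Inequalities*, J. ACM 61, 2014.

[16] D. R. Lewis, *Finite Dimensional Subspaces of $L_p$*, Studia Math. 63, 1978.

[17] G. C. Linderman, S. Steinerberger, *Numerical Integration on Graphs: Where to Sample and How to Weigh*, arXiv:1803.06989.

[18] E. Novak, H. Woźniakowski, *Lower Bounds on the Complexity for Linear Functionals in the Randomized Setting*, J. Complexity 27, 2011.

[19] C.-E. Särndal, B. Swensson, J. Wretman, *Model Assisted Survey Sampling*, Springer, 1992.

[20] J. Vybíral, *A Variant of Schur's Product Theorem and Its Applications*, Adv. Math. 368, 2020.
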